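# CONVEX REPRESENTATIONS OF DINI-SMOOTH WEAKLY LOWER SEMI-CONTINUOUS FUNCTIONALS AND BOUNDED PSEUDO-MONOTONE OPERATORS IN SEPARABLE REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a separable reflexive Banach space we study families $f(u,\cdot)$ of finite convex functions which are Mosco continuous for the weak convergence of $u$. A functional whose derivative is Dini continuous on bounded sets is weakly sequentially lower semi-continuous if and only if it equals $f(u,u)$ for such a family. On $\ell_p$, $2\le p<\infty$, we find exactly the smoothness required: a concave modulus of continuity $\omega$ of the derivative suffices if and only if $\int_0^1\omega(t)^{p/(p-1)}\,dt/t<\infty$. Every bounded pseudo-monotone operator with closed convex values is the diagonal subdifferential of such a family, provided that its domain is bounded or a coercivity condition holds. Its generalized quasi-variational inequalities thereby become Ky Fan problems which are weakly continuous in the unknown. We also obtain Tietze-type extension theorems for bounded single-valued pseudo-monotone operators and for bounded demicontinuous $(S)_+$ operators.

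*2020 Mathematics Subject Classification:* 47H04, 47H05, 49J40, 49J45, 54C20.

*Keywords:* Weak lower semi-continuity, pseudo-monotone operators, Mosco convergence, Dini condition, extension of operators, generalized quasi-variational inequalities.

## 1. Introduction

We derive convex representations for the two hypotheses on which existence theory without norm compactness usually rests: weak lower semi-continuity of a functional and pseudo-monotonicity of an operator. Let $X$ be a real separable reflexive Banach space. Call $f:X\times X\to\mathbb R$ a *convex family* if it is bounded on bounded sets, each $f(u,\cdot)$ is convex, and $f(u_n,\cdot)\to f(u,\cdot)$ pointwise and in the sense of Mosco [18] whenever $u_n\to u$ weakly. It is elementary that

$$\varphi(u)=f(u,u)\qquad\text{and}\qquad T(u)=\partial f(u,\cdot)(u) \tag{1.1}$$

are then weakly sequentially lower semi-continuous and pseudo-monotone, respectively. Our subject is the converse.

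The device of freezing one occurrence of the unknown is old. In 1965, Browder [4] used it for functionals, and Leray and Lions [16] used it for operators. In 1968, Brézis [2] introduced pseudo-monotonicity, in which no second variable appears. Ky Fan's minimax inequality [11] does not apply directly to this class, since $u\mapsto\langle Tu,u-v\rangle$ need not be weakly lower semi-continuous (see Steck [20]). Generalized minimax inequalities which do apply were proved in [3] and [8].

Generalized quasi-variational inequalities in locally convex spaces go back to Shih and Tan [19]. Kanzow and Steck [14] solved quasi-variational inequalities for bounded pseudo-monotone operators by means of [3]. Our starting point is the work of Chowdhury [7] on non-compact sets. There a generalized minimax inequality is again applied to a function of two variables: the operator is evaluated at the test point, and the unknown enters through a continuous kernel and a convex term. This suggests asking whether a two-variable convex structure is an extra assumption at all, or whether it is always present. We prove the following.

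1. A weakly sequentially lower semi-continuous functional has the form (1.1) if its derivative is Dini continuous on bounded sets (Theorem 3.1). This covers Morrey's quasiconvex integrals, for nonnegative integrands whose derivative satisfies a Hölder condition of $p$-growth (Corollary 3.4).

2. Some smoothness is necessary, and uniform continuity of the derivative is not enough. On $\ell_p$, $2\le p<\infty$, the exact condition on its modulus is $\int_0^1\omega^{p/(p-1)}\,dt/t<\infty$ (Theorem 3.2). In Hilbert space this is the square Dini condition.

3. Operators need no smoothness. A bounded set-valued pseudo-monotone operator with closed convex values has the form (1.1) if its domain is bounded or a coercivity condition holds (Theorem 3.5). Fan's original inequality then suffices for its variational inequalities on bounded closed convex subsets of its domain (see Corollary 3.7 and Remark 3.9).

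4. Bounded single-valued pseudo-monotone operators, and bounded demicontinuous $(S)_+$ operators on closed sets, extend to the whole space within their classes (Theorem 3.6). No coercivity is needed here.

The closest representation theorems known to us are those of Krauss [15] and Fitzpatrick [12], which concern monotone operators. Diagonal subdifferentials in the monotone setting are studied in [13]. Our main tool, Lemma 2.5, uses the affine functions attached to the points of a graph, as in [12], but localizes them in the weak topology. For a functional the slopes of these affine functions are not given. They have to be constructed (Lemma 2.7), and the Dini condition arises there.

## 2. Preliminaries

Throughout, $X$ is a real separable reflexive Banach space, $B_R$ is the closed ball of radius $R$ about $0$, and $\rightharpoonup$ denotes weak convergence. Weak continuity and semi-continuity are always meant sequentially. An operator is *bounded* if it maps bounded sets into bounded sets. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$.

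Fix a dense sequence $(e_i^*)$ in the unit ball of $X^*$, and put $|x|_0=(\sum_i2^{-i}\langle e_i^*,x\rangle^2)^{1/2}$. This Hilbertian norm induces the weak topology on bounded sets. We define $|\cdot|_0$ on $X^*$ in the same way.

We shall use the fact that $X$ has an equivalent norm for which $X$ and $X^*$ are locally uniformly convex [9]. For such a norm $\|\cdot\|^2$ is differentiable, and the duality map is bounded, continuous, monotone and of class $(S)_+$ [5].

**Definition 2.1.** A function $f:X\times X\to\mathbb R$ is a *convex family* if

- (M1) $f$ is bounded on bounded sets and each $f(u,\cdot)$ is convex;
- (M2) $u_n\rightharpoonup u$ implies $f(u_n,v)\to f(u,v)$ for every $v$;
- (M3) $u_n\rightharpoonup u$ and $v_n\rightharpoonup v$ imply $f(u,v)\le\liminf f(u_n,v_n)$.

We write $\partial f(u,v)$ for the subdifferential of $f(u,\cdot)$ at $v$. By (M1), the functions $f(u,\cdot)$ are Lipschitz on bounded sets, uniformly for bounded $u$. Hence $f(u_n,v_n)\to f(u,v)$ when $u_n\rightharpoonup u$ and $v_n\to v$.

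**Definition 2.2.** Let $\emptyset\ne D\subset X$. An operator $T:D\to2^{X^*}$ is *pseudo-monotone* if the conditions

$$u_n\in D,\quad w_n\in Tu_n,\quad u_n\rightharpoonup u,\quad w_n\rightharpoonup w,\quad \limsup\langle w_n,u_n-u\rangle\le0$$

imply that $u\in D$, $w\in Tu$ and $\langle w_n,u_n-u\rangle\to0$. A single-valued $T$ is of *class $(S)_+$* if $u_n\in D$, $u_n\rightharpoonup u$ and $\limsup\langle Tu_n,u_n-u\rangle\le0$ imply $u_n\to u$.

The first notion is the generalized pseudo-monotonicity of Browder and Hess [6]. For bounded operators on $X$ with nonempty closed convex values it is equivalent to the usual pseudo-monotonicity [6]. The requirement $u\in D$ is automatic when $D$ is weakly closed.

By passing to subsequences, a bounded pseudo-monotone operator satisfies $\liminf\langle w_n,u_n-u\rangle\ge0$ whenever $u_n\rightharpoonup u$ and $w_n\in Tu_n$. If it is single-valued, it is demicontinuous, that is, continuous from the norm topology to the weak topology.

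**Lemma 2.3.** *If $f$ is a convex family, then $u\mapsto f(u,u)$ is weakly lower semi-continuous, and $u\mapsto\partial f(u,u)$ is bounded and pseudo-monotone on $X$.*

*Proof.* The first assertion follows from (M3), and boundedness follows from (M1). Let $w_n\in\partial f(u_n,u_n)$ be as in Definition 2.2. Then

$$f(u_n,v)\ge f(u_n,u_n)+\langle w_n,v-u\rangle-\langle w_n,u_n-u\rangle\qquad(v\in X). \tag{2.1}$$

Taking $v=u$ and using (M2) and (M3), we get $\langle w_n,u_n-u\rangle\to0$. Passing to the limit for general $v$ gives $w\in\partial f(u,u)$. □

The induction in the next lemma is borrowed from the proof of the Banach–Dieudonné theorem.

**Lemma 2.4.** *Let $h:X\to\mathbb R$ be weakly upper semi-continuous, and let $h(x)<0$. Then there is a weakly continuous $P:X\to[0,\infty)$ with $P(x)=0$ and $P>h$.*

*Proof.* Start with $P_0=0$. Suppose that $P_m\ge0$ is weakly continuous and that $P_m>h$ on $x+B_m$. The set $C=\{u\in x+B_{m+1}:h(u)\ge P_m(u)\}$ is weakly compact and misses $x+B_m$. Hence some finite sum $s$ of functions $u\mapsto(\langle e,u-x\rangle-m)^+$, with $\|e\|\le1$, is positive on $C$.

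Since $h$ is bounded above on $C$, the function $P_{m+1}=P_m+Ns$ exceeds $h$ on $x+B_{m+1}$ when $N$ is large. It agrees with $P_m$ on $x+B_m$. Weakly convergent sequences are bounded, so $P=\lim P_m$ has the required properties. □

To a triple $z=(x,w,c)\in X\times X^*\times\mathbb R$ we attach its *base point* $x$ and the affine function $A_z(v)=\langle w,v\rangle-c$.

**Lemma 2.5.** *Let $\psi:X\to\mathbb R$ be weakly lower semi-continuous. Let $\Gamma\subset X\times X^*\times\mathbb R$ be nonempty, and let $\widehat\Gamma$ be the set of weak limits of sequences in $\Gamma$. Suppose that*

(1) *for every $r>0$ the set $\Gamma_r=\{z\in\Gamma:A_z(v)>-r\text{ for some }v\in B_r\}$ is bounded;*

(2) *$A_z(x)\le\psi(x)$ for every $z=(x,w,c)\in\widehat\Gamma$.*

*Then there is a convex family $f$ such that*

(a) *$f(x,\cdot)\ge A_z$ for every $z=(x,w,c)\in\widehat\Gamma$;*

(b) *$f(u,u)\le\psi(u)$ for every $u\in X$;*

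(c) *if $f(u,u)=\psi(u)$, then the set $W(u)=\{w:(u,w,\langle w,u\rangle-\psi(u))\in\widehat\Gamma\}$ is nonempty, and $\partial f(u,u)$ is its closed convex hull.*

*Proof.* **Step 1.** We construct $f$. Let $K_r$ be the weak closure of $\Gamma_r$. It is a weakly compact subset of $\widehat\Gamma$, metrized by

$$\delta(z,z')=|x-x'|_0+|w-w'|_0+|c-c'|.$$

Since $z\mapsto A_z(v)$ is weakly continuous,

$$z\in\widehat\Gamma\ \text{ and }\ A_z(v)>-r\text{ for some }v\in B_r\quad\Longrightarrow\quad z\in K_r. \tag{2.2}$$

In particular, $\widehat\Gamma$ is the increasing union of the sets $K_r$, and $\sup_{z\in\widehat\Gamma}A_z$ is bounded above on bounded sets.

Let $z=(x,w,c)\in\widehat\Gamma$ and $k\in\mathbb N$. Apply Lemma 2.4 to $h=A_z-1/k-\psi$, and add $k|u-x|_0$ to the resulting function. This gives a weakly continuous $P_{z,k}$ with $P_{z,k}(x)=0$ such that

$$\ell_{z,k}(u,v)=A_z(v)-\tfrac1k-P_{z,k}(u)$$

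satisfies

$$\ell_{z,k}(u,u)<\psi(u),\qquad \ell_{z,k}(u,v)\le A_z(v)-k|u-x|_0\qquad(u,v\in X). \tag{2.3}$$

By compactness there is a finite set $F_k\subset K_k$ such that every $z'=(x',w',c')\in K_k$ admits $z\in F_k$ with

$$\delta(z,z')+P_{z,k}(x')<1/k. \tag{2.4}$$

Define

$$f=\sup\{\ell_{z,k}:k\in\mathbb N,\ z\in F_k\}.$$

Each $\ell_{z,k}$ is jointly weakly continuous and affine in $v$. Together with (2.2) and (2.3), this gives (M1), (M3) and (b).

**Step 2.** We prove (a). Given $z'\in\widehat\Gamma$, choose $z_k\in F_k$ as in (2.4) for all large $k$. The numbers $A_{z_k}(0)=-c_k$ converge, so $(z_k)$ is bounded by (2.2). Therefore $z_k\rightharpoonup z'$, and $\ell_{z_k,k}(x',v)\to A_{z'}(v)$ for every $v$.

**Step 3.** We prove (M2), using the following observation.

$(*)$ Suppose that $u_n\rightharpoonup u$, that $(v_n)$ is bounded, that $z_n\in F_{k_n}$, and that $\ell_{z_n,k_n}(u_n,v_n)$ is bounded below. Then along a subsequence either $(z_n,k_n)$ is constant, or $z_n\rightharpoonup z$ for some $z\in\widehat\Gamma$ with base point $u$.

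The first alternative holds if $(k_n)$ is bounded. Otherwise we may assume that $k_n\to\infty$. By (2.2) and (2.3), all $z_n$ lie in one $K_r$, and $k_n|u_n-x_n|_0$ is bounded. This gives the second alternative.

Now let $u_n\rightharpoonup u$, and pass to a subsequence along which $f(u_n,v)$ converges. Choose $z_n\in F_{k_n}$ with $\ell_{z_n,k_n}(u_n,v)\ge f(u_n,v)-1/n$. By $(*)$, the limit is at most $\ell_{z,k}(u,v)$ for some $z\in F_k$, or at most $A_z(v)$ for some $z\in\widehat\Gamma$ with base point $u$. Both numbers are at most $f(u,v)$. The opposite inequality follows from (M3).

**Step 4.** We prove (c). By (a), $W(u)\subset\partial f(u,u)$. The set $\partial f(u,u)$ is nonempty. Fix $w_0$ in it and $h\in X$. Choose $\ell_n=\ell_{z_n,k_n}$, with $z_n=(x_n,w_n,c_n)\in F_{k_n}$, such that

$$\ell_n(u,u+h/n)\ge\psi(u)+\tfrac1n\langle w_0,h\rangle-\tfrac1{n^2}.$$

Since $\ell_n(u,u)<\psi(u)$, we have $\langle w_n,h\rangle\ge\langle w_0,h\rangle-1/n$.

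Along the subsequence given by $(*)$ the slopes $w_n$ are bounded, so $\ell_n(u,u)\to\psi(u)$. The strict inequality in (2.3) excludes a constant subsequence. Thus $z_n\rightharpoonup z=(u,w,c)\in\widehat\Gamma$ with $A_z(u)\ge\psi(u)$. By (2), $w\in W(u)$, and $\langle w,h\rangle\ge\langle w_0,h\rangle$. As $h$ is arbitrary, the separation theorem places $w_0$ in the closed convex hull of $W(u)$. □

The following smoothing lemma combines Moreau envelopes with Danskin's argument for differentiating a maximum.

**Lemma 2.6.** *Let $f\le g$ be convex families. Then there is a convex family $\tilde f$ with $f\le\tilde f\le g$ such that*

(a) *if $f(u,v)=g(u,v)$, then $\partial\tilde f(u,v)=\partial f(u,v)$;*

(b) *if $f(u,v)<g(u,v)$, then $\tilde f(u,v)<g(u,v)$ and $\tilde f(u,\cdot)$ is Gâteaux differentiable at $v$.*

*Proof.* We may assume that $\|\cdot\|^2$ is differentiable. For $m\in\mathbb N$ put $h_m=f+(g-f)/m$ and

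$$f_m(u,v)=\min_{y\in X}\{h_m(u,y)+m^2\|v-y\|^2\}.$$

For $(u,v)$ in a bounded set, the sets $\partial h_m(u,v)$ are bounded by a constant $M$ independent of $m$. Thus $h_m(u,y)\ge h_m(u,v)-M\|y-v\|$. It follows that minimizers exist and satisfy $\|y-v\|\le M/m^2$, and that $\Delta_m=f_m-f$ satisfies

$$\frac{g-f}{m}-\frac{M^2}{m^2}\le\Delta_m\le\frac{g-f}m \tag{2.5}$$

on that bounded set.

Each $f_m$ is a convex family. Indeed, (M3) follows by taking a weak cluster point of the minimizers, and the upper bound in (M2) follows by keeping $y$ fixed. The convex function $f_m(u,\cdot)$ is touched from above at each point by a differentiable function, so it is Gâteaux differentiable.

Let $\Pi=\{\pi\in[0,1]^{\mathbb N}:\sum\pi_m\le1\}$, which is compact in the product topology. Set

$$F_\pi=f+\sum_m\Big(\pi_m\Delta_m-\frac{\pi_m^2}m\Big),\qquad \tilde f=\max_{\pi\in\Pi}F_\pi .$$

By (2.5), the series converges uniformly in $\pi$ and on bounded sets. Up to constants, its partial sums, with $f$ added, are convex combinations of $f$ and the $f_m$. Hence each $F_\pi$ is a convex family, and $F_\pi(u,v)$ is continuous in $(\pi,v)$ and strictly concave in $\pi$.

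We have $f\le\tilde f\le g$, and $\tilde f$ satisfies (M1) and (M3). It satisfies (M2) because, by (2.5), $\sup_m|\Delta_m(u_n,v)-\Delta_m(u,v)|\to0$ when $u_n\rightharpoonup u$.

Suppose that $f(u,v)=g(u,v)$. Then $s=(g-f)(u,v+h)$ is $O(\|h\|)$, and for every $N$

$$0\le(\tilde f-f)(u,v+h)\le\max_\pi\sum_m\frac{\pi_ms-\pi_m^2}{m}\le Ns^2+\frac sN .$$

The difference is therefore $o(\|h\|)$, which proves (a).

Suppose that $s=(g-f)(u,v)>0$, and let $\pi$ be the unique maximizer at $(u,v)$. If $\sum\pi_m<1$, each coordinate can be increased, so $\Delta_m\le2\pi_m/m$ for all $m$. Then (2.5) gives $\liminf\pi_m\ge s/2$, which is impossible. Thus $\sum\pi_m=1$, and in particular $\tilde f(u,v)<g(u,v)$. Moreover, $F_\pi=\sum\pi_mf_m-\text{const}$ is Gâteaux differentiable in its second variable, by dominated convergence.

Suppress $u$, and let $\pi^t$ be the maximizer at $v+th$. By uniqueness and compactness, $\pi^t\to\pi$ as $t\to0$. For $0<t<\tau$, convexity gives

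$$\frac{\tilde f(v+th)-\tilde f(v)}t\le\frac{F_{\pi^t}(v+th)-F_{\pi^t}(v)}t\le\frac{F_{\pi^t}(v+\tau h)-F_{\pi^t}(v)}\tau .$$

Let $t\to0$ and then $\tau\to0$. The sublinear directional derivative of $\tilde f$ at $v$ is bounded above by the linear one of $F_\pi$, so the two are equal. This proves (b). □

Finally, we construct bounded vector fields which measure how far a weakly convergent sequence is from converging in norm. They are not required to be continuous.

**Lemma 2.7.** *In each assertion below, the inequality holds for all sequences $u_n\rightharpoonup u$ in the domain of the map with $\|u_n-u\|\to a$.*

(a) *For each $r>0$ there is a map $s_r:X\to X^*$ with $\|s_r\|\le1$ such that $\liminf\langle s_r(u_n),u_n-u\rangle$ is nonnegative, and is at least $r$ if $a>2r$.*

(b) *Let $\omega$ be a modulus with $\int_0^1\omega(t)\,dt/t<\infty$, and let $R>0$. Then there is a bounded map $S:B_R\to X^*$ such that*

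$$\liminf\langle Su_n,u_n-u\rangle\ge a\,\omega(a). \tag{2.6}$$

(c) *If $X=\ell_p$ with $2\le p<\infty$, and $q=p/(p-1)$, then the conclusion of (b) holds under the weaker condition $\int_0^1\omega(t)^q\,dt/t<\infty$.*

*Proof.* (a) Take finite-dimensional subspaces $\{0\}=E_0\subset E_1\subset\cdots$ with dense union, and put $d_k=\operatorname{dist}(\cdot,E_k)$. If $\|u\|<r$, let $s_r(u)=0$. Otherwise let $k(u)$ be the largest $k$ with $d_k(u)\ge r$, and choose $s_r(u)\in\partial d_{k(u)}(u)$. When $k_n=k(u_n)$ is defined,

$$\langle s_r(u_n),u_n-u\rangle\ge d_{k_n}(u_n)-d_{k_n}(u).$$

It suffices to consider subsequences of three kinds.

- If $k_n\to\infty$, the lower limit is at least $r$.
- If $k_n$ is constant, the lower limit is nonnegative, since $d_k$ is weakly lower semi-continuous.
- If $\|u_n\|<r$ for all $n$, the lower limit is zero.

In the last two cases there are $N$ and $y_n\in E_N$ with $\|u_n-y_n\|<r$. A further subsequence has $y_n\to y$, and then $\|u-y\|\le r$. Hence these two cases occur only if $a\le2r$.

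(b) Put $r_j=2^{-j}R$ and $S=\sum_{j\ge1}4\omega(4r_j)s_{r_j}$. The coefficients are summable by the Dini condition. If $a>0$, then $2r_j<a\le4r_j$ for some $j\ge1$. By (a) and Fatou's lemma, the lower limit in (2.6) is at least $4r_j\omega(4r_j)\ge a\omega(a)$. The case $a=0$ is trivial.

(c) The function $\mu(t)=\omega(t)t^{1-p}$ is nonincreasing. For $u=(\xi_k)$ put $t_k=(\sum_{i\ge k}|\xi_i|^p)^{1/p}$ and

$$(Su)_k=\mu(t_k)|\xi_k|^{p-2}\xi_k,$$

with the value $0$ when $\xi_k=0$. Summing over the $k$ with $\xi_k\neq0$, we get

$$\|Su\|_q^q=\sum_k\mu(t_k)^q(t_k^p-t_{k+1}^p)\le p\int_0^R\mu(t)^qt^{p-1}\,dt=p\int_0^R\omega(t)^q\,\frac{dt}t=:M^q.$$

Let $Q_N$ replace the first $N$ coordinates by zero. Since $\mu$ is nonincreasing, $\langle Sy,Q_Ny\rangle\ge\|Q_Ny\|\,\omega(\|Q_Ny\|)$ for every $y\in B_R$. Also $(I-Q_N)(u_n-u)\to0$ in norm. Therefore

$$\liminf_n\langle Su_n,u_n-u\rangle\ge a_N\,\omega(a_N)-M\|Q_Nu\|,\qquad a_N=(a-\|Q_Nu\|)^+.$$

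Letting $N\to\infty$ gives (2.6). □

## 3. Convex representations of weakly lower semi-continuous functionals and pseudo-monotone operators

We treat functionals first. No growth condition at infinity is needed for them.

**Theorem 3.1.** *Let $X$ be a separable reflexive Banach space, and let $\varphi:X\to\mathbb R$ be Fréchet differentiable. Suppose that for every $R>0$ there is a modulus $\omega_R$ such that*

(1) *$\|\varphi'(u)-\varphi'(v)\|\le\omega_R(\|u-v\|)$ for all $u,v\in B_R$;*

(2) *$\int_0^1\omega_R(t)\,dt/t<\infty$, or else $X=\ell_p$ with $2\le p<\infty$ and $\int_0^1\omega_R(t)^{p/(p-1)}\,dt/t<\infty$.*

*Then $\varphi$ is weakly lower semi-continuous if and only if there is a convex family $f$ with $\varphi(u)=f(u,u)$ for all $u\in X$.*

*Proof.* One implication is contained in Lemma 2.3. Let $\varphi$ be weakly lower semi-continuous. By (1), it is bounded on bounded sets.

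**Step 1.** For $R\in\mathbb N$ let $S_R:B_R\to X^*$ be the map given by Lemma 2.7 for $\omega_R$. If $u_n\rightharpoonup u$ in $B_R$, then

$$\varphi(u_n)\le\varphi(u)+\langle\varphi'(u),u_n-u\rangle+\|u_n-u\|\,\omega_R(\|u_n-u\|).$$

Applying (2.6) along subsequences for which $\|u_n-u\|$ converges, we obtain

$$\limsup\,[\varphi(u_n)-\langle S_Ru_n,u_n-u\rangle]\le\varphi(u). \tag{3.1}$$

**Step 2.** For each $u$ choose a subgradient $j(u)$ of the norm at $u$. Put

$$N_R=R+\sup_{B_R}|\varphi|+2R\sup_{B_R}\|S_R\|,$$

and define $w(u)=S_Ru+N_Rj(u)$ for $R-1\le\|u\|<R$. Let $\Gamma$ consist of the triples $z=(u,w(u),\langle w(u),u\rangle-\varphi(u))$, $u\in X$. For these,

$$A_z(v)=\varphi(u)+\langle w(u),v-u\rangle.$$

We check the hypotheses of Lemma 2.5 with $\psi=\varphi$. If $R-1\le\|u\|<R$ and $\|v\|\le r\le R-2$, then $\langle j(u),v-u\rangle\le-1$, and so $A_z(v)\le-R<-r$. Hence $\Gamma_r$ is bounded.

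Next let $z_n\in\Gamma$ converge weakly to $z$, with base points $u_n\rightharpoonup u$. After passing to a subsequence, the same $R$ serves for all $u_n$. We have

$$\liminf\langle j(u_n),u_n-u\rangle\ge\liminf(\|u_n\|-\|u\|)\ge0.$$

Together with (3.1), this gives $A_z(u)=\lim A_{z_n}(u)\le\varphi(u)$.

Lemma 2.5 now provides a convex family $f$. Its conclusions (a) and (b) give $f(u,u)\ge\varphi(u)$ and $f(u,u)\le\varphi(u)$, respectively. □

On $\ell_p$ the condition in Theorem 3.1 is exact.

**Theorem 3.2.** *Let $X=\ell_p$ with $2\le p<\infty$, let $q=p/(p-1)$, and let $\omega$ be a modulus. The following are equivalent.*

(a) *Every weakly lower semi-continuous, Fréchet differentiable $\varphi:X\to\mathbb R$ satisfying $\|\varphi'(u)-\varphi'(v)\|\le\omega(\|u-v\|)$ for all $u,v$ has the form $f(u,u)$ for a convex family $f$.*

(b) *$\int_0^1\omega(t)^q\,dt/t<\infty$.*

*If (b) fails, then for some bounded $\varphi$ as in (a) there is not even a function $f:B_1\times X\to\mathbb R$ such that $f(u,u)=\varphi(u)$ on $B_1$, each $f(u,\cdot)$ is convex and continuous, and each $f(\cdot,v)$ is weakly upper semi-continuous.*

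*Proof.* Theorem 3.1 shows that (b) implies (a). Suppose that (b) fails. With $r_j=2^{-j}$ and $\gamma_j=\omega(r_j)$, this means that $\sum_j\gamma_j^q=\infty$. Identify $X$ with $\ell_p(\mathbb N\times\mathbb N)$, with unit vectors $e_{j,n}$, and write $u=(u_1,u_2,\dots)$ with rows $u_i\in\ell_p$.

**Step 1.** We define the functional. Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Put

$$b_i(u)=r_i^p\Big[\Big(1-\frac{\|u_i\|^p}{r_i^p}\Big)^+\Big]^{p+1},\qquad \sigma_j=\sum_{i\le j}b_i,$$

$$\varphi_j=r_j\gamma_j\,\chi\Big(\frac{\sigma_j}{r_j^p}\Big),\qquad \varphi=\sum_{j\ge1}\varphi_j.$$

Each $b_i$ is weakly upper semi-continuous, so each $\varphi_j$ is weakly lower semi-continuous. The series converges uniformly. Thus $\varphi$ is nonnegative, bounded and weakly lower semi-continuous.

**Step 2.** We estimate $\varphi'$. In this step $C$ denotes constants depending only on $p$ and $\chi$. The function $\|y\|^p$ is of class $C^2$ on $\ell_p$, and its first two derivatives are bounded by $C\|y\|^{p-1}$ and $C\|y\|^{p-2}$. Hence $b_i$ is of class $C^2$. With $s=(1-\|u_i\|^p/r_i^p)^+\in[0,1]$ and the convention $0^0=1$, we have

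$$\|b_i'\|\le Cr_i^{p-1}s^p\le Cb_i^{1-1/p},\qquad \|b_i''\|\le Cr_i^{p-2}s^{p-1}\le Cb_i^{1-2/p}.$$

Since $b_i$ depends only on the row $u_i$, Hölder's inequality gives $\|\sigma_j'\|\le C\sigma_j^{1-1/p}$ and $\|\sigma_j''\|\le C\sigma_j^{1-2/p}$. The derivatives of $\varphi_j$ vanish outside the set $U_j=\{\frac12<\sigma_j/r_j^p<1\}$. It follows that $\|\varphi_j'\|\le C\gamma_j$ and $\|\varphi_j''\|\le C\gamma_j/r_j$ on $X$. As $\omega$ is concave and nondecreasing,

$$\|\varphi_j'(u)-\varphi_j'(v)\|\le C\gamma_j\min\{1,\|u-v\|/r_j\}\le C\omega(\|u-v\|).$$

The sets $U_j$ are pairwise disjoint, because $\sigma_{j+1}/r_{j+1}^p\ge4\sigma_j/r_j^p$. Since $\gamma_j\to0$, the series $\sum\varphi_j'$ converges uniformly, so $\varphi$ is differentiable with this derivative. At most two terms contribute to $\varphi'(u)-\varphi'(v)$. Thus $\varphi'$ has modulus $C\omega$, and a positive multiple of $\varphi$ belongs to the class in (a).

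It remains to show that $\varphi$ has no representation. Suppose that $f$ is as in the last sentence of the theorem.

**Step 3.** We bound certain subgradients. Given indices $n_1,n_2,\dots$, put

$$x_N=\sum_{j\le N}r_je_{j,n_j}\in B_1.$$

Then $\sigma_j(x_N)=0$ for $j\le N$ and $\sigma_j(x_N)\ge r_j^p$ for $j>N$. Hence

$$\varphi(x_N)=\sum_{j\le N}r_j\gamma_j. \tag{3.2}$$

The function $F(v)=\sup_{u\in B_1}f(u,v)$ is finite by weak compactness. It is convex and lower semi-continuous, hence continuous. So $F$ is bounded above by some $K$ on a closed ball of radius $2\varepsilon>0$ about $\bar x=\sum_jr_je_{j,1}$.

Choose $m$ with $2r_m\le\varepsilon$, and set $n_1=\dots=n_m=1$. For $N\ge m$ and any later indices, $\|x_N-\bar x\|\le\varepsilon$. Since $f(x_N,x_N)\ge0$, every $w\in\partial f(x_N,x_N)$ satisfies $\|w\|\le M:=K/\varepsilon$.

**Step 4.** Fix $N>m$. We choose $n_{m+1},\dots,n_N$ in turn. Suppose that $n_1,\dots,n_i$ are chosen, where $m\le i<N$. The function $f(\cdot,x_i)$ is weakly upper semi-continuous at $x_i$, and $e_{j,n}\rightharpoonup0$ as $n\to\infty$. So there is an integer $\nu_i$ such that

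$$f(x_N,x_i)\le\varphi(x_i)+\tfrac12r_{i+1}\gamma_{i+1} \tag{3.3}$$

for every choice of $n_{i+1},\dots,n_N\ge\nu_i$. Take $n_{i+1}=\max\{\nu_m,\dots,\nu_i\}$. At the end, (3.3) holds for all $m\le i<N$.

Pick $w\in\partial f(x_N,x_N)$. Put $\alpha_j=|\langle w,e_{j,n_j}\rangle|$ for $j\le N$ and $\alpha_j=0$ for $j>N$, so that $\sum\alpha_j^q\le M^q$. For $m<k\le N$, the subgradient inequality, (3.2) and (3.3) give

$$\sum_{j\ge k}r_j\alpha_j\ge\langle w,x_N-x_{k-1}\rangle\ge\varphi(x_N)-f(x_N,x_{k-1})\ge\tfrac12r_k\gamma_k.$$

Thus $\gamma_k\le2\sum_{l\ge0}2^{-l}\alpha_{k+l}$. By Minkowski's inequality,

$$\Big(\sum_{k=m+1}^N\gamma_k^q\Big)^{1/q}\le4M.$$

Since $m$ and $M$ do not depend on $N$, this contradicts $\sum\gamma_k^q=\infty$. □

For example, let $\omega(t)=(\log(1/t))^{-\beta}$ near $0$. In $\ell_2$, statement (a) holds exactly when $\beta>1/2$. Letting $p\to\infty$ shows that, for general $X$, the integrand $\omega_R$ in Theorem 3.1 cannot be replaced by $\omega_R^s$ with any $s>1$. The obstruction disappears, however, once an error is allowed.

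**Proposition 3.3.** *Let $\varphi:X\to\mathbb R$ be weakly lower semi-continuous and uniformly continuous on bounded sets, and let $\varepsilon>0$. Then there is a convex family $f$ with $\varphi(u)\le f(u,u)\le\varphi(u)+\varepsilon$ for all $u\in X$.*

*Proof.* Given $R$, let $M=\sup_{B_R}|\varphi|<\infty$. Choose $r>0$ such that $|\varphi(u)-\varphi(v)|\le\varepsilon$ for $u,v\in B_R$ with $\|u-v\|\le3r$. Put $S_R=(2M/r)s_r$. Considering the cases $a\le2r$ and $a>2r$ in Lemma 2.7(a), we obtain (3.1) with $\varphi(u)+\varepsilon$ on the right. Step 2 of the proof of Theorem 3.1 now applies with $\psi=\varphi+\varepsilon$. □

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $1<p<\infty$. A continuous function $W$ on $\mathbb R^{m\times d}$ is *quasiconvex* if $\int_\Omega W(\xi+\nabla\eta)\ge|\Omega|W(\xi)$ for all matrices $\xi$ and all $\eta\in C_c^\infty(\Omega;\mathbb R^m)$. If $0\le W(\xi)\le C(1+|\xi|^p)$, then $I(u)=\int_\Omega W(\nabla u)$ is weakly lower semi-continuous on $W^{1,p}(\Omega;\mathbb R^m)$ if and only if $W$ is quasiconvex ([17], [1]).

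**Corollary 3.4.** *Let $W\ge0$ be of class $C^1$, and suppose that for some $0<\alpha\le\min\{1,p-1\}$*

$$|W'(\xi)-W'(\zeta)|\le C(1+|\xi|+|\zeta|)^{p-1-\alpha}|\xi-\zeta|^\alpha\qquad\text{for all }\xi,\zeta.$$

*Then $W$ is quasiconvex if and only if $I(u)=f(u,u)$ for a convex family $f$ on $W^{1,p}(\Omega;\mathbb R^m)$.*

*Proof.* The hypothesis gives $W(\xi)\le C'(1+|\xi|^p)$. By Hölder's inequality, $I$ is differentiable and $I'$ is $\alpha$-Hölder continuous on bounded sets. Apply Theorem 3.1 and the result just quoted. □

We now turn to operators, for which neither smoothness nor norm continuity is required.

**Theorem 3.5.** *Let $X$ be a separable reflexive Banach space, let $\emptyset\ne D\subset X$, and let $T:D\to2^{X^*}$ satisfy*

(1) *$T$ is bounded and has nonempty closed convex values;*

(2) *either $D$ is bounded, or for every $r>0$*

$$\inf_{w\in Tu}\big(\langle w,u\rangle-r\|w\|\big)\to+\infty\quad\text{as }\|u\|\to\infty,\ u\in D.$$

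*Then $T$ is pseudo-monotone if and only if there is a convex family $f$ such that*

(a) *$f(u,u)\le0$ for all $u\in X$, with equality exactly when $u\in D$;*

(b) *$Tu=\partial f(u,u)$ for all $u\in D$.*

*In that case $f$ can be chosen so that, in addition,*

(c) *$f(u,\cdot)$ is Gâteaux differentiable at $v$, unless $v=u\in D$ and $Tu$ has more than one point.*

Condition (2) holds under the usual growth assumptions $\langle w,u\rangle\ge c\|u\|^p-C$ and $\|w\|\le C(1+\|u\|^{p-1})$ for $w\in Tu$, with $c>0$ and $p>1$.

*Proof.* **Step 1.** Assume (a) and (b), and take sequences as in Definition 2.2. In (2.1) we have $f(u_n,u_n)=0$. The choice $v=u$ gives

$$\liminf\langle w_n,u_n-u\rangle\ge-f(u,u)\ge0.$$

Hence $\langle w_n,u_n-u\rangle\to0$ and $f(u,u)=0$, so $u\in D$. By Lemma 2.3, $w\in\partial f(u,u)=Tu$.

**Step 2.** Let $T$ be pseudo-monotone. We apply Lemma 2.5 with $\psi=0$ and

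$$\Gamma=\{(x,w,\langle w,x\rangle):x\in D,\ w\in Tx\}.$$

A triple in $\Gamma_r$ satisfies $\langle w,x\rangle-r\|w\|<r$. So $\Gamma_r$ is bounded, by (1) and (2).

Let $z=(x,w,c)$ be the weak limit of triples $(x_n,w_n,\langle w_n,x_n\rangle)\in\Gamma$. Then

$$A_z(x)=-\lim\langle w_n,x_n-x\rangle.$$

If $A_z(x)\ge0$, pseudo-monotonicity gives $A_z(x)=0$, $x\in D$ and $w\in Tx$. Thus hypothesis (2) of Lemma 2.5 holds. The same argument shows that $W(u)=Tu$ for $u\in D$ and $W(u)=\emptyset$ for $u\notin D$. The three conclusions of the lemma now give (a) and (b).

**Step 3.** Put $g(u,v)=\max\{f(u,v),0\}+|v-u|_0^2$. This is a convex family with $g\ge f$ and $g(u,u)=0$. Moreover, $g(u,v)=f(u,v)$ exactly when $v=u\in D$. The family $\tilde f$ of Lemma 2.6 therefore satisfies (a) and (b), and it is Gâteaux differentiable in its second variable at all other pairs. A continuous convex function is also Gâteaux differentiable wherever its subdifferential is a singleton. This proves (c). □

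The family $f$ is defined on all of $X\times X$, whatever the domain of $T$. This leads to an extension theorem.

**Theorem 3.6.** *Let $X$ be a separable reflexive Banach space, let $\emptyset\ne D\subset X$, and let $T:D\to X^*$ be bounded and single-valued.*

(a) *If $T$ is pseudo-monotone in the sense of Definition 2.2, then it extends to a bounded single-valued pseudo-monotone operator on $X$.*

(b) *If $D$ is closed and $T$ is demicontinuous and of class $(S)_+$, then $T$ extends to a bounded demicontinuous operator of class $(S)_+$ on $X$.*

*Proof.* (a) Suppose first that $D$ is bounded, and take $f$ as in Theorem 3.5(a)–(c). Then $u\mapsto\partial f(u,u)$ is single-valued on $X$ and extends $T$. It is bounded and pseudo-monotone by Lemma 2.3.

In general, translate so that $0\in D$, and put $T_0=T$. Suppose that $T_{k-1}$ is a bounded single-valued pseudo-monotone extension of $T$ to $D\cup B_{k-1}$. Its restriction to $(D\cup B_{k-1})\cap B_k$ is pseudo-monotone, since $B_k$ is weakly closed. By the bounded case, this restriction has a bounded single-valued pseudo-monotone extension to $B_k$.

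That extension agrees with $T_{k-1}$ wherever both are defined, so together they define an operator $T_k$ on $D\cup B_k$. Every sequence in the graph of $T_k$ has a subsequence in one of the two graphs, and so $T_k$ is pseudo-monotone. The union of the $T_k$ coincides with $T_k$ on $B_k$. As weakly convergent sequences are bounded, it is the required extension.

(b) Under these assumptions $T$ is pseudo-monotone. Let $\tilde T$ be an extension as in (a), and let $J$ be the duality map of the norm described in Section 2. Define

$$\theta(u)=\min\Big\{1,\ \inf_{y\in D}\big(\|u-y\|+|\tilde Tu-Ty|_0+|\langle\tilde Tu,u\rangle-\langle Ty,y\rangle|\big)\Big\}.$$

The function $\theta$ vanishes on $D$, and it is continuous because $\tilde T$ is demicontinuous. Thus $\widehat T=\tilde T+\theta J$ is a bounded demicontinuous extension of $T$.

Let $u_n\rightharpoonup u$ and $\limsup\langle\widehat Tu_n,u_n-u\rangle\le0$. Both $\langle\tilde Tu_n,u_n-u\rangle$ and $\theta(u_n)\langle Ju_n,u_n-u\rangle$ have nonnegative lower limits, so both tend to $0$. It suffices to prove that $u_n\to u$ along subsequences for which $\theta(u_n)$ converges.

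If the limit of $\theta(u_n)$ is positive, then $u_n\to u$ because $J$ is of class $(S)_+$. If it is zero, there are $y_n\in D$ with

$$u_n-y_n\to0,\qquad \tilde Tu_n-Ty_n\rightharpoonup0,\qquad \langle\tilde Tu_n,u_n\rangle-\langle Ty_n,y_n\rangle\to0.$$

Then $y_n\rightharpoonup u$ and $\langle Ty_n,y_n-u\rangle\to0$. Since $T$ is of class $(S)_+$, we get $y_n\to u$, and hence $u_n\to u$. □

Given $L:D\to2^D$, the *generalized quasi-variational inequality* asks for $u\in D$ and $w\in Tu$ such that

$$u\in L(u),\qquad \langle w,u-v\rangle\le0\quad\text{for all }v\in L(u). \tag{3.4}$$

As in [14], $L$ is *weakly Mosco continuous* if two conditions hold whenever $u_n\rightharpoonup u$ in $D$: every point of $L(u)$ is a norm limit of points $v_n\in L(u_n)$, and every weak subsequential limit of points $v_n\in L(u_n)$ lies in $L(u)$.

**Corollary 3.7.** *Let $D$ be closed and convex, and let $T$ be pseudo-monotone and satisfy (1) and (2) of Theorem 3.5. Let $f$ be a family given by that theorem. Then the following hold for every $L:D\to2^D$ with nonempty closed convex values.*

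(a) *A point $u$ solves (3.4), for some $w\in Tu$, if and only if $u\in L(u)$ and $f(u,v)\ge0$ for all $v\in L(u)$.*

(b) *If $L$ is bounded and weakly Mosco continuous, then the solutions of (3.4) are exactly the fixed points of a single-valued weakly continuous selection $\Phi$ of $L$.*

*Proof.* By the subdifferential sum rule, a point $u\in L(u)$ minimizes $f(u,\cdot)$ over $L(u)$ if and only if some $w\in\partial f(u,u)=Tu$ satisfies (3.4). Since $f(u,u)=0$, this proves (a).

For (b), put $G(u,v)=f(u,v)+|v-u|_0^2$. This convex family is strictly convex in $v$, and $\partial G(u,u)=Tu$ on $D$. Let $\Phi(u)$ be the unique minimizer of $G(u,\cdot)$ over $L(u)$. By the same sum rule, the fixed points of $\Phi$ are the solutions of (3.4).

Let $u_n\rightharpoonup u$. The sequence $\Phi(u_n)$ is bounded. Suppose that $\Phi(u_n)\rightharpoonup y$ along a subsequence, so that $y\in L(u)$. Given $v\in L(u)$, choose $v_n\in L(u_n)$ with $v_n\to v$. Along the subsequence,

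$$G(u,y)\le\liminf G(u_n,\Phi(u_n))\le\lim G(u_n,v_n)=G(u,v).$$

Hence $y=\Phi(u)$, and $\Phi$ is weakly continuous. □

**Example 3.8.** Neither condition (2) nor separability can be omitted from Theorem 3.5.

(1) On $\ell_2$ let $Tu=u+\|u\|^4e_1$. This operator is bounded, continuous and of class $(S)_+$, hence pseudo-monotone. Suppose that $Tu\in\partial f(u,u)$ for all $u$, where $f$ is a convex family. For $n\ge2$ and $R>0$,

$$f(Re_n,e_1)\ge f(Re_n,Re_n)+R^4-R^2.$$

Letting $n\to\infty$ gives $f(0,e_1)\ge f(0,0)+R^4-R^2$ for every $R$, which is impossible.

(2) Let $D$ be the unit ball of $\ell_2(\Lambda)$ with $\Lambda$ uncountable, and fix a unit vector $e$. Put $T0=[-e,e]$ and $Tu=\{0\}$ for $u\ne0$. This operator is bounded and pseudo-monotone. If a convex family $f$ satisfied Theorem 3.5(a) and (b), then $f(0,e/k)\ge1/k$ for all $k\in\mathbb N$.

By (M3), for each $k$ only finitely many $\lambda\in\Lambda$ can satisfy $f(e_\lambda,e_\lambda+e/k)\le1/(2k)$. So some $\lambda$ satisfies none of these inequalities. The derivative of $f(e_\lambda,\cdot)$ at $e_\lambda$ in the direction $e$ is then at least $1/2$, contrary to $Te_\lambda=\{0\}$.

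**Remark 3.9.** (1) If $D$ is bounded, Corollary 3.7(b) and the Schauder–Tychonoff theorem give a solution of (3.4). For single-valued $T$ this existence statement is due to Kanzow and Steck [14], who need neither separability nor reflexivity. What we add is the exact reformulation, with one function $f$ serving for all constraint maps.

(2) In Theorem 3.5, the function $-f(u,v)$ is weakly continuous in $u$, concave in $v$, and zero on the diagonal of $D$. It therefore satisfies the hypotheses of Fan's inequality [11] on every bounded closed convex subset of $D$. By [20], the function $\langle Tu,u-v\rangle$ need not satisfy them. Our results do not contain those of [3], [7] and [8], which are stated in more general spaces.

(3) Dugundji's theorem [10] extends continuous and demicontinuous maps from closed sets, but it gives no information along weakly convergent sequences. Theorem 3.6 supplies that information for the two classes considered.

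(4) The family in Corollary 3.4 is not claimed to consist of integral functionals, and in Theorem 3.1 its diagonal subdifferential need not be $\varphi'$. We have determined the exact smoothness threshold only for $\ell_p$ with $2\le p<\infty$. We do not know whether Corollary 3.4 holds for all nonnegative quasiconvex integrands of $p$-growth.
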